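\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Random Bits Does\\ Online Block Coordinate Descent Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online gradient descent is deterministic, and block coordinate descent converges under a cyclic order. Their combination, online randomized block coordinate descent (ORBCD), reads a freshly drawn block of the gradient in every round. We ask how much of this randomness is needed when the losses are fixed in advance. For convex Lipschitz losses, $J\ge2$ blocks, $T$ rounds and $r$ random bits, the dimension-free minimax regret is $\Theta(\min\{T,\sqrt{JT}+T\sqrt{(\log J)/r}\})$. Optimal regret therefore takes a linear number of bits, even with two blocks. For block-wise smooth losses, the regret per round is $\Theta(1/r^2)$ once the horizon exceeds a polynomial in $r$. The lower bounds hold for arbitrary algorithms, and a single loss sequence defeats all seeds at once.
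\end{abstract}

\section{Introduction}
Learning from a stream of high dimensional data is commonly modeled as follows. A learner plays points $x^1,\dots,x^T$ in a product set $\cX=\cX_1\times\dots\times\cX_J$ against convex losses $f_1,\dots,f_T$, and is judged by its regret
\begin{align}\label{eq:regret}
\E\sum_{t=1}^Tf_t(x^t)-\min_{u\in\cX}\sum_{t=1}^Tf_t(u).
\end{align}
For problems in which full gradients are too costly, Wang and Banerjee~\cite{wb} introduced online randomized block coordinate descent (ORBCD). It reads only one block $\nabla_{j_t}f_t(x^t)$ of each gradient and still has regret $O(\sqrt T)$.

Neither parent of ORBCD depends on randomness. Online gradient descent (OGD) is deterministic~\cite{zin}, and block coordinate descent on a fixed smooth convex function converges in cyclic order~\cite{bt}. The combination is different: if $j_t$ can be predicted, then a loss that ignores block $j_t$ tells the learner nothing. ORBCD prevents this by drawing each $j_t$ afresh, at a total cost of about $T\log J$ bits.

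One might expect far fewer bits to suffice. The losses are fixed before the seed is drawn, and pairwise independent sampling estimates an average gradient to accuracy $\varepsilon$ with $O(\log(J/\varepsilon))$ bits. However, the iterate keeps a record of the bits already spent, and we show that a convex loss can read this record.

Let $R$ bound the gradients and $D$ the diameter of $\cX$. Let $\cR(T,r)$ be the minimax regret, in the worst case over dimensions, of algorithms that read one gradient block per round and use $r\ge1$ random bits in total. We prove that, up to absolute constants,
\begin{align}\label{eq:main1}
\cR(T,r)\asymp RD\min\Big\{T,\ \sqrt{JT}+T\sqrt{\frac{\log J}{r}}\Big\}.
\end{align}
For $T\ge J$, the optimal regret $RD\sqrt{JT}$ thus takes $\Theta((T/J)\log J)$ bits. The randomness of ORBCD can be cut by a factor of order $J$, and by no more.

Let $\cR_L(T,r)$ be the same quantity when the gradients are also block-wise $L$-Lipschitz, as in~\cite{wb}. Once $r$ exceeds an explicit threshold and $T$ exceeds an explicit polynomial in $r$, we prove
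\begin{align}\label{eq:main2}
\cR_L(T,r)\asymp\frac{JLD^2}{r^2}\,T.
\end{align}
Over long horizons, a small average regret $\varepsilon$ therefore costs $\Theta((RD/\varepsilon)^2\log J)$ bits for Lipschitz losses and $\Theta(\sqrt{JLD^2/\varepsilon})$ bits for smooth losses. Apart from the factor $\log J$, these are the numbers of full gradients needed to minimize one such function offline.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} gives the model and two algorithms. Section~\ref{sec:theory} proves \eqref{eq:main1} and \eqref{eq:main2}, and Section~\ref{sec:concl} states what remains open.

\section{Related Work}\label{sec:related}
\subsection{Online Gradient and Block Coordinate Descent}
Let $\Pi$ be the Euclidean projection onto $\cX$. For arbitrary vectors $g^k$ and any $u\in\cX$, the OGD iterates $w^{k+1}=\Pi(w^k-g^k/\eta)$ satisfy~\cite{zin}
\begin{align}\label{eq:ogd}
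\sum_k\ip{g^k}{w^k-u}\le\frac{\eta D^2}{2}+\frac1{2\eta}\sum_k\|g^k\|^2.
\end{align}
ORBCD takes this step on one random block, and its analysis uses the independence of $j_t$ and $x^t$. Dang and Lan~\cite{dl} study a stochastic counterpart. With a tuned step size, reading one block costs a factor $\sqrt J$, and Acharya et al.~\cite{acmt} show that adaptive sampling cannot remove this factor. These results allow unlimited randomness.

Deterministic selection rules are considered in~\cite{hky,lsn}. In our model the loss may change arbitrarily after each read, and no deterministic algorithm has sublinear regret. We know of no earlier bounds between these two extremes.

\subsection{Saving Random Bits}
Our estimators use pairwise independent sampling~\cite{cg}. The closest lower bound is that of Hoza and Klivans~\cite{hk}. They show that answering $k$ estimation tasks, with one query each, costs $\Omega(k)$ bits beyond a single seed. Their adversary chooses arbitrary tasks adaptively and learns part of the seed from each answer. Theorem~\ref{thm:lowlip} shares this idea of extracting the seed gradually. Our adversary, however, is oblivious and restricted to convex functions, while the learner chooses the query points and may try to erase its history from them.

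\subsection{Techniques from First-Order Optimization}
Our hard instances start from the chains of Nemirovski and Yudin~\cite{ny} and Nesterov~\cite{nes04}, and are hidden by random rotations as in~\cite{ws,cdhs}. Convex functions that store information in the iterates of gradient descent appear in generalization lower bounds~\cite{ssk}. Our second algorithm assigns one online learner to each step of an offline method, as in online boosting~\cite{bhkl} and Meta-Frank-Wolfe~\cite{chk}. The offline method here is accelerated gradient descent in the form given in~\cite{tseng}.

\section{Online Block Coordinate Descent with Few Random Bits}\label{sec:alg}
Throughout, $J\ge2$, norms are Euclidean, and logarithms are binary. The set $\cX=\prod_j\cX_j\subset\R^n$ is compact and convex, with diameter at most $D$. In the notation of~\cite{wb}, the regularizer is the indicator of $\cX$. The matrix $U_j$ embeds block $j$ into $\R^n$.

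\begin{asm}\label{asm:lip}
Each $f_t$ is convex and differentiable on $\R^n$, and $\|\nabla f_t\|\le R$.
\end{asm}
\begin{asm}\label{asm:smooth}
$\|\nabla_jf_t(x+U_jh)-\nabla_jf_t(x)\|\le L\|h\|$ for all $t,j,x,h$.
\end{asm}

An \emph{$r$-bit algorithm} is a family of $N=2^r$ deterministic measurable strategies, indexed by a uniformly random seed $s$. In round $t$, a strategy chooses $x^t\in\cX$ and $j_t\in\{1,\dots,J\}$ from its earlier observations, and then observes only $\nabla_{j_t}f_t(x^t)$. Computation, memory and movement are unrestricted. The losses may depend on the algorithm but not on the seed.

We define $\cR(T,r)$ as the supremum over $n$ and $\cX$, of the infimum over $r$-bit algorithms, of the supremum of \eqref{eq:regret} over losses satisfying Assumption~\ref{asm:lip}. Adding Assumption~\ref{asm:smooth} defines $\cR_L(T,r)$.

Both algorithms use the following fact. If $Q$ is a power of two and $(a,c)$ is uniform in $\F_Q^2$, then the values $a\alpha+c$, $\alpha\in\F_Q$, are uniform and pairwise independent. Both run in stages, and we append zero losses to fill the stages.

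\subsection{Lipschitz Losses}
Let $Q=2^{\lceil\log J\rceil}$. Add empty blocks so that the blocks are indexed by $\F_Q$. To read an empty block is to discard that round's observation. Put
\begin{align}\label{eq:par1}
K=\min\Big\{\Big\lfloor\frac r{2\log Q}\Big\rfloor,\Big\lfloor\frac TQ\Big\rfloor\Big\},\qquad
m=Q\Big\lceil\frac T{KQ}\Big\rceil,\qquad\eta=\frac{R\sqrt{2K}}D.
\end{align}
If $K=0$ we play a fixed point. Otherwise we run Algorithm~\ref{alg:lip}, which spends $2\log Q$ bits per stage. Like ORBCD, it changes at most one block of the played point per round.

\begin{algorithm}[htb]
\caption{ORBCD with pairwise independent stages}\label{alg:lip}
\begin{algorithmic}[1]
\STATE choose $x=w^1\in\cX$
\FOR{$k=1$ to $K$}
\STATE draw a fresh $(a,c)\in\F_Q^2$ and set $v^k=0$
\FOR{$i=1$ to $m$, with $\alpha$ cycling through $\F_Q$ and $t=(k-1)m+i$}
\STATE if $i\le J$, set $x_i=w^k_i$
\STATE play $x$, read block $j=a\alpha+c$, and add $\frac Qm\nabla_jf_t(x)$ to $v^k_j$
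\ENDFOR
\STATE $w^{k+1}=\Pi(w^k-v^k/\eta)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Smooth Losses}
Algorithm~\ref{alg:smooth} attaches its bits to the steps of an accelerated method, which we call \emph{levels}, and reuses the same bits in every stage. The query point of a level depends only on lower levels.

Put $H=JL$ and $\kappa=\max\{1,R/(HD)\}$. Let $\nu$ be the least integer with $4^\nu\ge\kappa Jr^2$, and set
\[
Q=2^{8\nu},\qquad K=\nu\Big\lfloor\frac r{16\nu}\Big\rfloor,\qquad S=\Big\lceil\frac T{Q^2}\Big\rceil,\qquad
\Gamma=K\sqrt JR+2HD,\qquad\eta=\frac{\Gamma\sqrt S}D.
\]
Divide the levels $1,\dots,K$ into consecutive \emph{bands} of $\nu$ levels. Each band draws one pair $(a,c)\in\F_Q^2$, for a total of $16K\le r$ bits.

A stage consists of $Q^2$ rounds, indexed by $\F_Q^2$. Fix distinct elements $\iota(l,j)\in\F_Q$ for all levels $l$ and blocks $j$. Using the pair of its band, $(l,j)$ claims the line
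\[
\{(\alpha,\ a\alpha+c+\iota(l,j)):\alpha\in\F_Q\}.
\]
Lines from the same band are disjoint. Each claimed round is \emph{assigned} to its claimant of lowest level.

\begin{algorithm}[htb]
\caption{Accelerated levels with reused bits}\label{alg:smooth}
\begin{algorithmic}[1]
\STATE draw the pairs of all bands, and choose $y^0=w^0=w^1=\dots=w^K\in\cX$
\FOR{stage $e=1$ to $S$}
\STATE for $l=1,\dots,K$, set $z^l=\frac{l-1}{l+1}y^{l-1}+\frac2{l+1}w^{l-1}$ and $y^l=\frac{l-1}{l+1}y^{l-1}+\frac2{l+1}w^l$
\STATE in rounds assigned to $(l,j)$, play $z^l$ and read block $j$; in all other rounds, play $y^K$
\STATE let $v^l_j$ be $1/Q$ times the sum of the observations made for $(l,j)$ in this stage
\STATE simultaneously for $l=1,\dots,K$, set $w^l\leftarrow\Pi\big(w^l-\frac1\eta[\,l\,v^l+2H(w^l-w^{l-1})]\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The Minimax Regret}\label{sec:theory}
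Both lower bounds rely on a lemma that confines an arbitrary algorithm, approximately, to the span of its observations.

Let $\cX$ be the product of $J$ unit balls of $\R^d$, so that $D=2\sqrt J$. Let $E$ be a Euclidean space, and let $V_1,\dots,V_J:E\to\R^d$ be linear isometries. A function $\varphi_t$ on $E^J$ defines the loss $f_t(x)=\varphi_t(V_1^\top x_1,\dots,V_J^\top x_J)$, which inherits its convexity and its constants $R$ and $L$. We call $p^t=(V_j^\top x^t_j)_j$ the \emph{query} and $a^t=\nabla_{j_t}\varphi_t(p^t)$ the \emph{answer}. The algorithm observes $V_{j_t}a^t$.

It suffices to treat this normalization. Indeed, the regret, $RD$ and $LD^2$ are unchanged by dilating the variable, and all three scale linearly with the losses.

\begin{lem}\label{lem:span}
Let $\cF$ be a finite set of sequences of $T$ differentiable functions on $E^J$, and let $0<\theta\le1$. Suppose $d\ge CT\theta^{-2}(\dim E+\log(NJT|\cF|))$ for a suitable absolute constant $C$. For every $r$-bit algorithm there are $V_1,\dots,V_J$ such that, for every seed, every sequence in $\cF$, and all $t$ and $j$,
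\begin{align}\label{eq:span}
\operatorname{dist}\big(p^t_j,\ \operatorname{span}\{a^\tau:\tau<t,\ j_\tau=j\}\big)\le\theta.
\end{align}
\end{lem}
\begin{proof}
Draw the $V_j$ independently and uniformly. Fix a seed, a sequence and a block $j$. Let $S_t\subset\R^d$ be spanned by the points $x_j^\tau$ and the observations of block $j$ from rounds $\tau<t$. Then $\dim S_t\le2T$. Let $n^t$ be the normalized component of $x^t_j$ orthogonal to $S_t$, or zero if that component vanishes. The nonzero $n^t$ are orthonormal.

Reveal $p^1$, the first observation, $p^2$, and so on. Each step reveals products $V_i^\top x$ or $V_ia$ with vectors determined by the preceding steps. By induction, the conditional law of $V_j$ after round $t-1$ is invariant under left multiplication by orthogonal maps that fix $S_t$ pointwise.

If $n^t\ne0$, then $\|V_j^\top n^t\|$ is therefore distributed as $\|V_j^\top\omega\|$, where $\omega$ is a conditionally independent uniform unit vector of $S_t^\perp$. This is at most the length of the projection of $\omega$ onto a subspace of $S_t^\perp$ of dimension at most $\dim E$. By concentration on the sphere, it exceeds $\theta/(2\sqrt T)$ with probability less than $1/(NJT|\cF|)$. Fix isometries for which none of these events occurs.

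By induction on $t$, we can write $x^t_j=V_ja+\sum_{\tau\le t}c_\tau n^\tau$ with $a$ in the span in \eqref{eq:span}. Hence $\|p^t_j-a\|\le\theta\|c\|/2$. Moreover,
$1\ge\|(I-V_jV_j^\top)x^t_j\|\ge(1-\theta/2)\|c\|$, so $\|c\|\le2$.
\end{proof}

\subsection{Lipschitz Losses}
\begin{thm}\label{thm:uplip}
Under Assumption~\ref{asm:lip}, if $K\ge1$ in \eqref{eq:par1}, then Algorithm~\ref{alg:lip} has regret at most $5RDT/\sqrt K$.
\end{thm}
\begin{proof}
Condition on the stages before $k$. This fixes all points played in stage $k$. Let $g_\alpha$ be the average of $\nabla f_t(x^t)$ over the rounds of the stage with label $\alpha$. Then
\[
v^k=\frac1Q\sum_{\alpha\in\F_Q}Q\,U_{a\alpha+c}U_{a\alpha+c}^\top\,g_\alpha.
\]
The summands are pairwise independent, with means $g_\alpha$ and second moments at most $QR^2$. So $v^k$ is unbiased for the average gradient of the stage, and $\E\|v^k\|^2\le2R^2$.

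By convexity, $f_t(x^t)-f_t(u)\le\ip{\nabla f_t(x^t)}{w^k-u}+R\|x^t-w^k\|$. The last term vanishes in the first stage and after the first $J$ rounds of any stage. Otherwise it is at most $R\|v^{k-1}\|/\eta$. By \eqref{eq:ogd}, the regret is at most $mRD\sqrt{2K}+JRD\sqrt K$. Finally, $J\le m\le2T/K$.
\end{proof}

For the lower bound, we make the learner climb a chain of directions $e_1,\dots,e_K$. Every answer comes with a tag that identifies a set of seeds, and the learner cannot use a direction without displaying a tag. The loss reads the tag and places the next direction in blocks that few of those seeds are about to read. Each step up the chain thus shrinks the set of seeds by a factor of about $J/2$.

\begin{thm}\label{thm:lowlip}
Let $r\ge0$, $q=\lceil J/2\rceil+1$ and $K=\lfloor r/\log q\rfloor+1$. There is a product of balls, of dimension polynomial in $J,T,r$, with the following property. For every $r$-bit algorithm there are $C^\infty$ losses satisfying Assumption~\ref{asm:lip} and a point $u\in\cX$ such that, for every seed and every round,
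\[
f_t(x^t)-f_t(u)\ge\frac{RD}{16\sqrt K}.
\]
\end{thm}
\begin{proof}
Put $b=\lfloor J/2\rfloor$, so that $J\le3b$, and set
\[
\Delta=\frac1{2K^{3/2}},\qquad\epsilon=\frac1{2T},\qquad\gamma=\frac\epsilon{4Tb},\qquad\xi=\frac{\gamma\Delta}{16},\qquad\theta=\frac{\gamma\xi}{10}.
\]
Let $E=\R^K\oplus E_1\oplus\dots\oplus E_T$, where $\R^K$ has basis $e_1,\dots,e_K$. In each $E_t$ fix $NT$ unit vectors, called \emph{tags}, whose pairwise inner products have absolute value at most $\theta$. Random vectors achieve this with $\dim E_t=O(\theta^{-2}\log(2NT))$.

\emph{Step 1: construction.}
We build $\varphi_1,\varphi_2,\dots$ in turn while simulating all $N$ seeds. The functions $\varphi_1,\dots,\varphi_{t-1}$ determine each seed's query and block in round $t$.

We keep track of \emph{marks}. Initially there is only a root mark, held by every seed. In round $t$, each seed acquires one new mark $(t,\mu,j)$, where $j$ is the block it reads and the \emph{parent} $\mu$ is a mark it already holds. Only marks with at least one holder exist. Hence at most $NT$ marks exist before round $t$, and we give them distinct tags $w_{t,\mu}\in E_t$.

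Let $H(\mu)$ be the set of holders of $\mu$. Call $\mu$ \emph{$k$-rare} if $|H(\mu)|\le Nq^{-k}$. Every mark is $0$-rare. No mark is $K$-rare, because $q^K>N$. Each mark has an affine \emph{test}:
\[
\lambda_{\rm root}(p)=\Delta,\qquad\lambda_{(\tau,\mu,j)}(p)=\ip{w_{\tau,\mu}}{p_j}.
\]

Let $B_t(\mu)$ consist of the $b$ blocks read in round $t$ by the fewest holders of $\mu$. Since $q=J-b+1$, each of these blocks is read by at most $|H(\mu)|/q$ holders. For $1\le k\le K$ and a set $B$ of $b$ blocks, call $(k,B,\mu)$ \emph{admissible} if
\[
\mu\text{ is $k$-rare,}\qquad\text{or}\qquad\mu\text{ is $(k-1)$-rare and }B=B_t(\mu).
\]
Each admissible triple gives two affine \emph{pieces}
\begin{align}\label{eq:piece}
-k\Delta-\frac1b\sum_{j\in B}\ip{e_k}{p_j}+\frac1b\sum_{j=1}^J\ip{w_{t,\mu}}{p_j}\pm\frac\epsilon b\lambda_\mu(p).
\end{align}
The function $\varphi_t$ will be a slight smoothing of the maximum of these pieces. We maintain the following invariant.

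\begin{quote}
For each seed, $\nabla\varphi_t(p^t)$ is the gradient of a piece whose mark $\mu$ the seed holds. The seed then acquires the mark $\mu_t=(t,\mu,j_t)$.
\end{quote}

Under the invariant, $ba^t$ is a sum of up to three terms: the tag $w_{t,\mu}$; the vector $-e_k$, if $j_t\in B$; and $\pm\epsilon$ times the tag tested by $\lambda_\mu$, if that test involves block $j_t$. All holders of $\mu_t$ hold $\mu$ and read block $j_t$. This has two consequences:
\begin{enumerate}
\item[(i)] if a mark is $k$-rare, so are its children;
\item[(ii)] if $e_k$ occurs in $a^t$, then $\mu_t$ is $k$-rare.
\end{enumerate}

Before starting the construction, apply Lemma~\ref{lem:span} to the set $\cF$ of all sequences of linear functions whose gradients have the form in \eqref{eq:piece}, with arbitrary indices, sets, signs and tags. Here $\log|\cF|=O(T(J+r+\log T))$, so $d$ is polynomial. If the invariant holds before round $t$, then each seed has so far behaved exactly as on some member of $\cF$. Its query $p^t$ therefore satisfies \eqref{eq:span}.

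\emph{Step 2: what a query displays.}
Assume the invariant before round $t$, fix a seed, and write $p=p^t$ and $y_k=\max_j|\ip{e_k}{p_j}|$. By \eqref{eq:span}, $p_j$ is within $\theta$ of some vector
\[
\tilde p_j=\sum_{\tau<t,\ j_\tau=j}\alpha_\tau\,ba^\tau.
\]
The component of $\tilde p_j$ in $E_\tau$ is zero unless $\tau<t$ and $j_\tau=j$. In that case it equals $\beta_\tau$ times the tag received in round $\tau$, where
\[
\beta_\tau=\alpha_\tau+\epsilon\sum_{\tau'}\pm\alpha_{\tau'},\qquad|\beta_\tau|\le\|\tilde p_j\|\le2.
\]
The sum is over the rounds $\tau'<t$ in which the seed read block $j$ and acquired a child of $\mu_\tau$. We claim:
\begin{enumerate}
\item[(a)] The third term of \eqref{eq:piece} has absolute value at most $3\theta$.
\item[(b)] If the seed does not hold $\mu$, then $\frac\epsilon b|\lambda_\mu(p)|\le2\theta$.
\item[(c)] If $y_k\ge\xi$, then the seed holds a $k$-rare mark $\mu$ with $\frac\epsilon b|\lambda_\mu(p)|\ge\gamma y_k$.
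\end{enumerate}
Claim (a) holds because no $\tilde p_j$ has a component in $E_t$. For (b), a mark from round $\tau$ that the seed does not hold has either a different block or a different tag from $\mu_\tau$. In both cases $|\lambda_\mu(p)|\le3\theta$.

For (c), let block $j$ attain $y_k$. Among the rounds $\tau<t$ with $j_\tau=j$ and $\mu_\tau$ $k$-rare, choose one with the largest $|\alpha_\tau|$. By (ii), such a round exists and $|\alpha_\tau|\ge(y_k-\theta)/T$. By (i) and maximality, $|\beta_\tau|\ge(1-\epsilon T)|\alpha_\tau|=|\alpha_\tau|/2$. Since $\xi\ge6T\theta$,
\[
|\lambda_{\mu_\tau}(p)|\ge\frac{y_k-\theta}{2T}-\theta\ge\frac{y_k}{4T},
\]
which proves (c).

\emph{Step 3: the invariant persists.}
No mark is $K$-rare, so (c) gives $y_K<\xi$. Let $k_0$ be the least $k$ with $y_k<\Delta/4$. The seed holds a $(k_0-1)$-rare mark $\mu$ with $\frac\epsilon b|\lambda_\mu(p)|\ge4\xi$: take the root if $k_0=1$, and use (c) otherwise. The triple $(k_0,B_t(\mu),\mu)$ is admissible. Hence the maximum of the pieces at $p$ is at least
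\begin{align}\label{eq:star}
-k_0\Delta-y_{k_0}+4\xi-3\theta.
\end{align}

Now take a piece with triple $(k,B,\mu')$, where the seed does not hold $\mu'$. We show that it is not maximal at $p$.
\begin{itemize}
\item If $y_k\ge\xi$, replace $\mu'$ by the mark from (c) and choose the favorable sign. The triple remains admissible. By (a) and (b), the value increases by at least $\gamma\xi-8\theta>0$.
\item If $y_k<\xi$, then $k\ge k_0$, and the piece has value at most $-k\Delta+\xi+5\theta$. Whether $k=k_0$ or $k>k_0$, the bound \eqref{eq:star} is at least $-k\Delta+3\xi-3\theta$, which is larger.
\end{itemize}
Thus, at each seed's query, every maximal piece has a mark held by that seed. Add small generic constants to the pieces, so that at each of the $N$ queries exactly one of the formerly maximal pieces is maximal. Then convolve the maximum with a smooth probability density of sufficiently small support. This gives a convex $C^\infty$ function $\varphi_t$ that satisfies the invariant and is uniformly within $\theta$ of the original maximum.

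\emph{Step 4: the loss.}
By \eqref{eq:star}, $\varphi_t(p^t)\ge-K\Delta-\Delta/4-4\theta$. Let $p^*$ have every block equal to $K^{-1/2}\sum_ke_k$, and put $u=(V_jp^*_j)_j$. Then $\varphi_t(p^*)\le-K^{-1/2}-\Delta/2+\theta$. The difference is at least $1/(2\sqrt K)$. Every piece has gradient norm at most $\sqrt{b+J+1}/b\le4/\sqrt J$, so we may take $RD=8$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main1}]
The upper bound follows from Theorem~\ref{thm:uplip} and the trivial bound $RDT$, which also covers the case $K=0$. Since $q\ge\sqrt J$, Theorem~\ref{thm:lowlip} gives a lower bound of order $RDT\min\{1,\sqrt{(\log J)/r}\}$.

The term $\sqrt{JT}$ is known~\cite{acmt}; we recall the argument. Take $\cX=[-1,1]^J$ and $\varepsilon=\frac14\min\{1,\sqrt{J/T}\}$, and draw $\sigma$ uniformly from $\{\pm1\}^J$. Let $f_t$ be linear, with independent $\pm1$ coefficients of means $-\varepsilon\sigma_j$. Then $RD=2J$. If block $j$ is read $T_j$ times, the chain rule and Pinsker's inequality give $\E[\sigma_jx^t_j]\le\varepsilon\sqrt{2\E T_j}$. The average of this bound over $j$ is at most $1/2$. So the expected regret against $\sigma$ is at least $\varepsilon JT/2=RD\min\{T,\sqrt{JT}\}/16$.
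\end{proof}

\subsection{Smooth Losses}
We first record two standard consequences of block-wise smoothness (cf.~\cite{nes12}). Recall that $H=JL$.

\begin{lem}\label{lem:smooth}
If $f$ is convex and satisfies Assumption~\ref{asm:smooth}, then for all $x,y,j$,
\[
\frac1{2L}\|\nabla_jf(y)-\nabla_jf(x)\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac H2\|y-x\|^2.
\]
\end{lem}
\begin{proof}
The middle expression is a nonnegative function of $y$. A gradient step of size $1/L$ in block $j$ decreases it by at least the left side. For the right side, write $y$ as the average of the $J$ points $x+JU_j(y_j-x_j)$, and apply convexity and block-wise smoothness.
\end{proof}

Let $F_e$ be the average loss of stage $e$ in Algorithm~\ref{alg:smooth}. A subscript $e$ on a variable denotes its value during that stage. Write $A_l=l(l+1)/2$ and $\|X\|_*=(\E\|X\|^2)^{1/2}$. The next lemma shows that a whole band can share one random pair, because errors grow by only a constant factor per level.

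\begin{lem}\label{lem:err}
For every stage $e$ and level $l$, $\|v^l_e-\nabla F_e(z^l_e)\|_*\le2R\,4^{-\nu}$.
\end{lem}
\begin{proof}
Consider the band $l_0<l\le l_0+\nu$, and condition on the pairs of the lower bands. This fixes $w^i_e$ for all $i\le l_0$ and all $e$. It also fixes the rounds claimed by the lower bands, of which there are at most $KJQ$ per stage.

Let $G^l_e(z)$ be the estimator $v^l_e$ with its block gradients evaluated at an arbitrary point $z$. By Lemma~\ref{lem:smooth}, each block of $G^l_e$ is $\sqrt{LH}$-Lipschitz. So $G^l_e$ is $H$-Lipschitz for every seed, and so is $\nabla F_e$.

For fixed $z$, each block of $G^l_e(z)$ averages $Q$ pairwise independent samples, where rounds claimed by lower bands contribute zero. Its bias has norm at most $RKJ/Q$, and its total variance is at most $R^2/Q$. Since $KJ\le4^\nu\le\sqrt Q$,
\begin{align}\label{eq:delta}
\|G^l_e(z)-\nabla F_e(z)\|_*\le\delta:=2R/\sqrt Q.
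\end{align}

Define ideal variables $\bar w^l_e,\bar z^l_e$ by running the same recursion with $v^l_e$ replaced by $\nabla F_e(\bar z^l_e)$ inside the band, leaving the lower levels unchanged. These variables are deterministic under our conditioning. Put
\[
d_l=\max_e\|w^l_e-\bar w^l_e\|_*,\qquad\zeta_l=\max_e\|z^l_e-\bar z^l_e\|_*,\qquad\Sigma_l=\sum_{i\le l}d_i.
\]
Since $A_lz^l=\sum_{i<l}iw^i+lw^{l-1}$, we have $\zeta_l\le4\Sigma_{l-1}/l$. Projection is nonexpansive and $\eta\ge2H$, so \eqref{eq:delta} at $\bar z^l_e$ gives
\[
\|w^l_{e+1}-\bar w^l_{e+1}\|_*\le\Big(1-\frac{2H}\eta\Big)\|w^l_e-\bar w^l_e\|_*+\frac{2H}\eta\Big(d_{l-1}+\frac l{2H}(\delta+H\zeta_l)\Big).
\]
Induction on $e$ bounds $d_l$ by the last parenthesis, which is at most $3\Sigma_{l-1}+l\delta/(2H)$. Hence $\Sigma_l\le4\Sigma_{l-1}+l\delta/(2H)$. As $\Sigma_{l_0}=0$, we obtain $\Sigma_l\le\frac{l\delta}{6H}(4^{l-l_0}-1)$. Therefore
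\[
\|v^l_e-\nabla F_e(z^l_e)\|_*\le\delta+2H\zeta_l\le4^\nu\delta=2R\,4^{-\nu}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upsmooth}
Let Assumptions~\ref{asm:lip} and~\ref{asm:smooth} hold, and put $W=4\kappa Jr^2$. If $r\ge8\log W$ and $T\ge W^{12}$, then Algorithm~\ref{alg:smooth} has regret $O(JLD^2T/r^2)$.
\end{thm}
\begin{proof}
Since $4^\nu\le W$, the hypotheses give $r\ge16\nu$ and $T\ge Q^3$. Hence $K\ge r/32$, $S\ge Q$ and $SQ^2\le2T$.

Fix a stage and drop its index. We have $y^l-z^l=\frac2{l+1}(w^l-w^{l-1})$. Apply Lemma~\ref{lem:smooth} between $z^l$ and $y^l$, and bound the linearization of $F$ at $z^l$ by convexity at $y^{l-1}$ and $u$. This gives
\[
A_l\big(F(y^l)-F(u)\big)-A_{l-1}\big(F(y^{l-1})-F(u)\big)\le l\ip{\nabla F(z^l)}{w^l-u}+H\|w^l-w^{l-1}\|^2.
\]
The right side equals
\[
\ip{l\,v^l+2H(w^l-w^{l-1})}{w^l-u}+H\big(\|w^{l-1}-u\|^2-\|w^l-u\|^2\big)+l\ip{\nabla F(z^l)-v^l}{w^l-u}.
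\]
The first term contains the update direction of $w^l$, whose norm is at most $\Gamma$. By \eqref{eq:ogd}, its sum over the stages is at most $\Gamma D\sqrt S$. The second term telescopes over the levels. The third is bounded in expectation by Lemma~\ref{lem:err}. Altogether,
\[
\frac1S\sum_{e=1}^S\E\big[F_e(y^K_e)-F_e(u)\big]\le\frac{HD^2}{A_K}+\frac{K\Gamma D}{A_K\sqrt S}+2RD\,4^{-\nu}.
\]
The algorithm plays a point other than $y^K_e$ in at most a fraction $KJ/Q\le4^{-\nu}$ of the rounds. This adds at most $RD\,4^{-\nu}$ to the average regret. Finally,
\[
RD\,4^{-\nu}\le HD^2/r^2,\qquad K\Gamma D/A_K\le6\sqrt J\kappa HD^2,\qquad\sqrt S\ge\kappa Jr^2,
\]
so every term is $O(HD^2/r^2)$.
\end{proof}

The losses of Theorem~\ref{thm:lowlip} react sharply to faint tags, which a loss with a fixed smoothness constant cannot do. We amplify the tags instead. The interaction between two blocks of a gradient is symmetric, but a seed sees only one side of it in each round. For each seed we add a copy of Nesterov's chain that appears asymmetric to that seed and doubles at every link. The copy starts at scale about $2^{-r/2}$ and reaches the size of the domain after $O(r)$ links.

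\begin{thm}\label{thm:lowsmooth}
There is an absolute constant $c>0$ such that the following holds for all $r,T\ge1$, on a product of balls of sufficiently large dimension. For every $r$-bit algorithm there are losses satisfying Assumptions~\ref{asm:lip} and~\ref{asm:smooth} and a point $u\in\cX$ such that, for every seed and every round,
\[
f_t(x^t)-f_t(u)\ge c\min\Big\{\frac{JLD^2}{r^2},\frac{RD}r\Big\}.
\]
\end{thm}
\begin{proof}
Put $b=\lfloor J/2\rfloor$, $K=r+12$, $M=16K$, $\rho=1/M$ and $\lambda_k=2^k/\sqrt{MN}$.

\emph{Step 1: construction.}
Let $E$ have coordinates $y_k$, $z_{s,k}$ and $h_t$, for $1\le k\le M$, seeds $s$, and $1\le t\le T$. Choose disjoint sets $G_0,G_1$ of $b$ blocks each. For $p\in E^J$, define
\[
Y_k=\frac1b\sum_{j\in G_{k\bmod2}}y_k(p_j),\qquad Z_{s,k}=\frac1b\sum_{j\in G_{k\bmod2}}z_{s,k}(p_j),
\]
with boundary values $Y_0=M^{-1/2}$, $Z_{s,0}=\lambda_0Y_0$ and $Y_{M+1}=Z_{s,M+1}=0$. Given a table of parities $\pi_{s,t}\in\{0,1\}$, set
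\begin{align*}
P_t&=\sum_{k=0}^M(Y_k-Y_{k+1})^2+2\sum_s\ \sum_{\substack{1\le k\le M\\k\equiv\pi_{s,t}\ (\mathrm{mod}\ 2)}}\Big(Z_{s,k}-Z_{s,k-1}-\frac14Z_{s,k+1}\Big)^2,\\
\varphi_t(p)&=\rho\sqrt{\rho^2+P_t}+\frac\rho b\sum_{j\in G_0\cup G_1}h_t(p_j).
\end{align*}
The function $P_t$ is the squared norm of an affine map of $p$. The linear part of that map has squared norm at most $11/b$, and at most $11/b^2$ when restricted to one block. The function $v\mapsto\rho\sqrt{\rho^2+\|v\|^2}$ is convex and $\rho$-Lipschitz, and has a $1$-Lipschitz gradient. Thus $\varphi_t$ satisfies both assumptions with $L=11/b^2$ and $R=5\rho/\sqrt b$. Since $D=2\sqrt J$ and $J\le3b$,
\begin{align}\label{eq:const}
JLD^2\le400,\qquad RD\le18/M.
\end{align}

Apply Lemma~\ref{lem:span} to the $2^{NT}$ sequences given by all tables, with
\[
\theta=\big[100M(1+\lambda_M)(1+10M)^T\big]^{-1}.
\]
Then fill in the table round by round, choosing $\pi_{s,t}$ so that seed $s$ reads a block of $G_{\pi_{s,t}}$ in round $t$. This is possible because that block depends only on $\varphi_1,\dots,\varphi_{t-1}$. If the block lies outside $G_0\cup G_1$, its answer is zero and the choice is arbitrary.

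\emph{Step 2: a seed cannot separate its copy from the chain.}
Fix a seed $s$, and write $\delta_k=Z_{s,k}-\lambda_kY_k$, so that $\delta_0=\delta_{M+1}=0$. If $k\equiv\pi_{s,t}$, then $Z_{s,k}$ occurs in only one square of $P_t$. Since $\lambda_{k+1}=2\lambda_k$,
\begin{align}\label{eq:key}
\frac{\partial P_t}{\partial Z_{s,k}}-\lambda_k\frac{\partial P_t}{\partial Y_k}=4\Big(\delta_k-\delta_{k-1}-\frac14\delta_{k+1}\Big).
\end{align}
On $E$ define the seminorm $|v|_s=\max_k|z_{s,k}(v)-\lambda_ky_k(v)|$, which is at most $(1+\lambda_M)\|v\|$. Let $\varepsilon_t=\max_j|p^t_j|_s$ along the run of seed $s$.

Suppose the seed reads a block of $G_0\cup G_1$. For $k\not\equiv\pi_{s,t}$, the $y_k$ and $z_{s,k}$ coordinates of $ba^t$ vanish. For $k\equiv\pi_{s,t}$, they are the two partial derivatives in \eqref{eq:key}, multiplied by the common factor $\rho/(2\sqrt{\rho^2+P_t})\le1/2$. Hence $|ba^t|_s\le5\varepsilon_t$.

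A nonzero $ba^\tau$ has $h_\tau$ coordinate $\rho$, and no other answer involves that coordinate. So in the approximation of $p^t_j$ given by \eqref{eq:span}, its coefficient has absolute value at most $2/\rho=2M$. It follows that
\[
\varepsilon_t\le(1+\lambda_M)\theta+10M\sum_{\tau<t}\varepsilon_\tau,
\qquad\text{and so}\qquad
\varepsilon_t\le(1+\lambda_M)\theta(1+10M)^{t-1}\le1.
\]

\emph{Step 3: the loss.}
At every query of seed $s$ we have $|Z_{s,K}|\le1$ and $|\delta_K|\le1$. Since $2^K\ge4M\sqrt N$, this gives $|Y_K|\le2/\lambda_K\le Y_0/2$. By the Cauchy--Schwarz inequality,
\[
P_t(p^t)\ge\frac{(Y_0-Y_K)^2}K\ge\frac4{M^2}.
\]
By \eqref{eq:span}, the linear term of $\varphi_t(p^t)$ is at least $-2\rho\theta$.

Let every block of $p^*$ have $y_k=Y_0(1-\frac k{M+1})$ and all other coordinates zero. These blocks have norm at most one, so $u=(V_jp^*_j)_j\in\cX$. Also
\[
P_t(p^*)\le\frac{Y_0^2}M+2N\lambda_0^2Y_0^2=\frac3{M^2}.
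\]
Therefore $\varphi_t(p^t)-\varphi_t(p^*)\ge(\sqrt5-2)/M^2-2\rho\theta\ge1/(5M^2)$. For general $R,L,D$, \eqref{eq:const} allows us to dilate the variable and multiply the losses by $\min\{JLD^2/400,MRD/18\}$. Since $M=O(r)$, the theorem follows.
\end{proof}

Theorems~\ref{thm:upsmooth} and~\ref{thm:lowsmooth} prove \eqref{eq:main2} whenever $r\ge\max\{8\log W,JLD/R\}$ and $T\ge W^{12}$. Theorem~\ref{thm:lowsmooth} holds at every horizon. Consequently, for any fixed $J,L,R,D$, every algorithm that retains the dimension-free $O(\sqrt T)$ regret of ORBCD uses $\Omega(T^{1/4})$ random bits.

\section{Conclusions}\label{sec:concl}
We determined how regret depends on randomness when a learner reads one gradient block per round. For Lipschitz losses the bounds match for all $J$, $T$ and $r$. For block-wise smooth losses they match at long horizons, where each random bit is worth a constant number of accelerated gradient steps. In neither case can a seed of polylogarithmic length preserve the worst-case guarantee of ORBCD. The hard losses are built by enumerating all seeds, so this does not rule out cryptographic generators against efficiently computable losses.

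Two questions remain open for smooth losses. First, for fixed $J,L,R,D$, we locate the number of bits needed for $O(\sqrt T)$ regret only between $T^{1/4}$ and $T$. Second, the dimension in Theorem~\ref{thm:lowsmooth} is exponential in $r+T\log(r+2)$, and we do not know whether it can be made polynomial, as it is in Theorem~\ref{thm:lowlip}.

\end{document}
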